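# A short proof that the SOM for structured data simulates tree automata

Claude

*Autonomous unpublished manuscript*

**Abstract**

The self-organizing map for structured data (SOMSD) describes a subtree by the lattice position of its winner. Hammer, Micheli, Sperduti, and Strickert showed that a two-dimensional SOMSD with $O(|A|\cdot|S|^3)$ neurons can simulate any deterministic bottom-up automaton on binary trees with alphabet $A$ and states $S$. A delay symbol is read after every letter, and one fixed neuron signals acceptance. We give a simpler proof. The state is stored as the row of the winner, and all context vectors lie in one column. The column of the winner then cancels from every comparison, and the simulation follows from a single identity. The map is explicit and works for all positive weightings of labels and contexts. A change of layout lowers the number of neurons to $O(|A|\cdot|S|^2)$. As in the original theorem, the maps are constructed rather than trained.

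*Key words:* self-organizing map, recursive models, structured data, tree automata, capacity

## 1 Introduction

Kohonen's self-organizing map assigns an input vector to the closest of finitely many prototypes arranged on a lattice (Kohonen, 1997). Recursive variants apply this rule to sequences and trees, one vertex at a time, and pass on a summary of what has been read. In the SOM for structured data (SOMSD), the summary of a subtree is the position of its winner (Hagenbuchner, Sperduti, and Tsoi, 2003). Since there are finitely many positions, such a map is a finite tree automaton. The converse is less clear, because the map has only a nearest neighbor search with which to compute an arbitrary transition table.

For networks of threshold or sigmoidal units, the simulation of automata is a classical subject. Minsky (1967) uses one unit for each pair of a state and a letter. Constructions for tree automata are given in (Gori, Küchler, and Sperduti, 1999; Carrasco and Forcada, 2001).

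For self-organizing models, the article (Hammer, Micheli, Sperduti, and Strickert, 2004), called HMSS below, proves several theorems on encoding and capacity. They culminate in its Theorem 9, the simulation of tree automata by SOMSD. We regard this as the main theorem of that article, and it is the only one treated here. Later studies address the capacity and dynamics of related models for sequences (Strickert and Hammer, 2005; Hammer et al., 2005; Hammer and Neubauer, 2006; Tiňo, Farkaš, and van Mourik, 2006) or compare the models experimentally on trees (Vančo and Farkaš, 2009). We know of no proof of the theorem for trees other than the original one.

That proof alternates between two kinds of neurons. A neuron of the first kind recognizes a letter together with two states. These neurons are packed into clusters according to the resulting state. A neuron of the second kind then recognizes the cluster and moves the activity to a standard position for that state.

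The purpose of this article is to show that this second mechanism is unnecessary. We keep two ideas: one neuron for each entry of the transition table, as in Minsky's construction and in HMSS, and the grouping of these neurons by the resulting state, as in HMSS. Our observation is that a group can be read directly, without a return to a standard position, if it is a row and all contexts lie in one column.

We first fix the model and the notion of delay. Section 3.1 contains the complete proof. The two subsections after it are supplements: one reduces the size of the map, and the other settles a discrepancy in the description of the delay in HMSS.

## 2 Recursive dynamics

A binary tree is either the empty tree $\xi$ or has the form $a(t_1,t_2)$, with a label $a$ and two binary trees $t_1,t_2$. We use real labels and squared Euclidean distances, the setting in which HMSS prove their theorem.

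**Definition 1** *A* SOMSD *has one neuron at each point of a rectangular lattice in $\mathbb{Z}^2$. Neuron $i$ carries a weight $w_i\in\mathbb{R}$ and contexts $\mathbf{c}_i^1,\mathbf{c}_i^2\in\mathbb{R}^2$. For constants $\alpha,\beta>0$, its distance from a tree $t=a(t_1,t_2)$ is*

$$\tilde d_i(t)=\alpha\,(w_i-a)^2+\beta\,\|\mathbf{c}_i^1-R(t_1)\|^2+\beta\,\|\mathbf{c}_i^2-R(t_2)\|^2 .$$

*The* winner *$I(t)$ is the neuron of smallest distance, and $R(t)$ is its position. For the empty tree, $R(\xi)=\mathbf{r}_\xi$ is a vector chosen as part of the map.*

Ties are broken by a fixed ordering of the neurons; none will occur in our constructions. The empty tree has no winner. We call the second coordinate of a point its *row*.

**Definition 2** *A* tree automaton *consists of an alphabet $A=\{1,\dots,|A|\}$, states $S=\{1,\dots,|S|\}$, and a function $\delta:A\times S\times S\to S$. The state of a tree is given by*

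$$q(\xi)=1,\qquad q(a(t_1,t_2))=\delta(a,q(t_1),q(t_2)).$$

*A tree $t$ is* accepted *if $q(t)=|S|$.*

The *delayed tree* $t^e$ presents the new symbol $a_e=|A|+1$ after each letter of $t$:

$$\xi^e=\xi,\qquad a(t_1,t_2)^e=a_e\big(a(t_1^e,t_2^e),\,\xi\big).$$

This is the delay used in the proof in HMSS. The text preceding their theorem has the two labels interchanged. Section 3.3 shows that this must be a slip, since the theorem would then be false.

## 3 Representation of tree automata

### 3.1 Capacity

The following is Theorem 9 of HMSS with an explicit number of neurons.

**Theorem 3** *For every tree automaton there is a SOMSD with $(|A|+1)\,|S|^3$ neurons, one of which is called $n_e$, such that for all $\alpha,\beta>0$ and every nonempty tree $t$ over $A$,*

$$t \text{ is accepted}\iff I(t^e)=n_e .$$

PROOF. Let $B=A\cup\{a_e\}$, and extend the automaton to $B$ by $\delta(a_e,s,s')=s$. The delay symbol copies the state, so $q(t^e)=q(t)$.

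Take a lattice with rows $1,\dots,|S|$ and one column for each triple $(b,s,s')\in B\times S\times S$. Give all neurons of that column the contexts $(0,s)$ and $(0,s')$. Call the one in row $\delta(b,s,s')$ neuron $[b,s,s']$, and give it the weight $b$. All other neurons get the weight $0$, which is not a letter. Put $\mathbf{r}_\xi=(-1,1)$.

We show by induction that $R(u)$ lies in row $q(u)$ for every tree $u$ over $B$. This holds for $u=\xi$. Let $u=b(u_1,u_2)$, and write $R(u_j)=(x_j,q(u_j))$. A neuron with weight $w$ and contexts $(0,s)$, $(0,s')$ has distance

$$\Big(\alpha\,(w-b)^2+\beta\,(s-q(u_1))^2+\beta\,(s'-q(u_2))^2\Big)+\beta\,(x_1^2+x_2^2) \tag{1}$$

from $u$. The last term is the same for all neurons. The large bracket is nonnegative, and it vanishes only for the neuron $[b,q(u_1),q(u_2)]$. Hence

$$I(u)=[b,q(u_1),q(u_2)]. \tag{2}$$

This neuron lies in row $\delta(b,q(u_1),q(u_2))=q(u)$, which completes the induction.

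The first subtree of the root of $t^e$ has state $q(t^e)=q(t)$, and the second is empty. So (2) gives $I(t^e)=[a_e,q(t),1]$, and we take $n_e=[a_e,|S|,1]$. $\square$

Tab. 1 shows the map for the automaton with $A=\{1\}$ and $S=\{1,2\}$ that accepts the trees with an odd number of vertices.

| column $b\,s\,s'$ | 111 | 112 | 121 | 122 | 211 | 212 | 221 | 222 |
|---|---|---|---|---|---|---|---|---|
| row 2 (odd) | 1 | 0 | 0 | 1 | 0 | 0 | **2** | 2 |
| row 1 (even) | 0 | 1 | 1 | 0 | 2 | 2 | 0 | 0 |

*Table 1. Weights of the map for the parity automaton. The delay symbol is 2, and the bold entry belongs to $n_e$.*

Three parts of the original argument are no longer needed.

1. *The two phases.* The delay symbol is an ordinary letter, so one construction and one calculation cover all vertices.
2. *The packing of clusters.* No separated clusters or cluster centers have to be found. The size of the map is its number of columns times its number of rows.
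3. *The competition between the two kinds of neurons.* A neuron that recognizes a cluster generally has positive distance from its input. It must still beat the neurons of the other kind, which requires a precaution, such as a large ratio $\alpha/\beta$, that HMSS leave implicit. In (1), all neurons share the same residual term, so there is nothing to estimate.

The induction applies to undelayed trees as well: $t$ is accepted if and only if $I(t)$ lies in row $|S|$. Thus the transitions are computed without any delay. A single symbol $a_e$ above the root suffices to concentrate acceptance in one neuron, since $I(a_e(t,\xi))=[a_e,q(t),1]$.

### 3.2 Size of the map

Only one neuron in each column above can ever win. Most of the others can be saved by giving each state a short band of rows in place of one long row.

**Theorem 4** *Theorem 3 also holds with at most $2(|A|+2)\,|S|^2$ neurons.*

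PROOF. Extend $\delta$ to $B$ and choose $\mathbf{r}_\xi$ as before. Let $m_s\ge1$ be the number of triples that $\delta$ maps to $s$, and put

$$h_s=\lceil m_s/|S|\rceil,\qquad y_1=1,\qquad y_{s+1}=y_s+2h_s .$$

Use a lattice with $|S|$ columns and rows $1,\dots,2\sum_s h_s$. Its size is at most

$$2\sum_s(m_s+|S|)=2(|A|+2)\,|S|^2 .$$

Call the rows $y_s,\dots,y_s+h_s-1$ *band $s$*. Place neuron $[b,s,s']$ at any free point of band $\delta(b,s,s')$, with weight $b$ and contexts $(0,y_s)$, $(0,y_{s'})$. The remaining neurons get weight $0$ and both contexts $(0,y_1)$.

A point $(x,y)$ in band $s$ satisfies $0\le y-y_s<y_{s+1}-y$. Its unique nearest point among $(0,y_1),\dots,(0,y_{|S|})$ is therefore $(0,y_s)$.

Now $R(\xi)$ lies in band $q(\xi)$. Suppose that $u=b(u_1,u_2)$ and that $R(u_j)$ lies in band $q(u_j)$ for $j=1,2$. Then $[b,q(u_1),q(u_2)]$ minimizes each of the three summands in Definition 1, and every other neuron is strictly worse in at least one. So (2) holds, and $R(u)$ lies in band $q(u)$. By induction, (2) holds for all nonempty trees, and we again take $n_e=[a_e,|S|,1]$. $\square$

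### 3.3 Order of the delay

Read literally, the description before Theorem 9 of HMSS defines the tree

$$\xi^o=\xi,\qquad a(t_1,t_2)^o=a\big(a_e(t_1^o,t_2^o),\,\xi\big),$$

in which the delay symbol is processed *before* the letter. Their proof processes it after the letter, and their accepting neuron has weight $a_e$. We confirm that the order used in their proof is the only one of the two for which the theorem holds. Nothing above depends on this.

Say that a map *recognizes an automaton in reversed order* if it has a neuron $n_e$ such that a nonempty tree $t$ is accepted exactly when $I(t^o)=n_e$.

**Theorem 5** *(a) There is an automaton with three letters and two states that no SOMSD of Definition 1 recognizes in reversed order.*

*(b) Allow any encoding of the labels and any similarity measure on them in Definition 1, keeping the rectangular lattice and the squared Euclidean distance for contexts. Then $O(|A|\cdot|S|^3)$ neurons do not suffice to recognize every automaton in reversed order.*

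PROOF. The difference of the squared Euclidean distances from two fixed points is an affine function. Hence, if one input measured by such a distance varies and the other two are fixed, the set on which $n_e$ wins is convex.

(a) Let $\delta(a,s,s')=2$ for $a\in\{1,3\}$, and $\delta(2,s,s')=1$. The three trees $a(\xi,\xi)^o$ differ only in the root label. If $n_e$ wins for $a=1$ and $a=3$, then by convexity it wins for $a=2$, although $2(\xi,\xi)$ is rejected.

(b) Let $m\ge2$, $|A|=m+1$, and $|S|=m^2$. Put $\delta(m+1,s,s')=\min(s+1,|S|)$, so that each state $s$ is the state of some tree $t_s$. Given arbitrary sets $F_1,\dots,F_m\subseteq S\times S$, define $\delta(a,s,s')$ for $a\le m$ to be $|S|$ if $(s,s')\in F_a$, and $1$ otherwise. There are $2^{m^5}$ such families of sets.

Suppose that a map with at most $N$ neurons recognizes this automaton in reversed order. Put $p(s,s')=R(a_e(t_s^o,t_{s'}^o))$. Let $K_a$ be the convex set of first context inputs for which $n_e$ wins, given the label $a$ and the second context input $\mathbf{r}_\xi$. Then $F_a=p^{-1}(K_a)$.

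Up to translation, there are at most $N^2$ lattices, and each admits at most $N^{m^4}$ functions $p$. The lattice consists of at most $\sqrt N$ lines parallel to its longer side. Each line meets $K_a$ in an interval, for which there are at most $(N+1)^2$ choices. Thus at most

$$N^{2}\cdot N^{m^4}\cdot(N+1)^{2m\sqrt N}$$

families can be realized. For $N=O(|A|\cdot|S|^3)=O(m^7)$, this number is $2^{O(m^{9/2}\log m)}$, which is less than $2^{m^5}$ for large $m$. $\square$

## 4 Conclusions

A SOMSD whose contexts lie in one column responds only to the rows of the previous winners. Any transition table can therefore be written directly onto the lattice, with each entry placed in the row of its result. This proves the simulation theorem of HMSS by the single identity (1). It also shows that the delay is needed only to obtain a unique accepting neuron, and it leads to a map with $O(|A|\cdot|S|^2)$ neurons.

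These results concern representation only. Whether a learning rule can reach such maps from examples, a question already raised in HMSS, is not addressed here.

## References

Carrasco, R.C. and Forcada, M.L. (2001). Simple strategies to encode tree automata in sigmoid recursive neural networks. *IEEE Transactions on Knowledge and Data Engineering*, 13(2):148–156.

Gori, M., Küchler, A., and Sperduti, A. (1999). On the implementation of frontier-to-root tree automata in recursive neural networks. *IEEE Transactions on Neural Networks*, 10(6):1305–1314.

Hagenbuchner, M., Sperduti, A., and Tsoi, A.C. (2003). A self-organizing map for adaptive processing of structured data. *IEEE Transactions on Neural Networks*, 14(3):491–505.

Hammer, B., Micheli, A., Neubauer, N., Sperduti, A., and Strickert, M. (2005). Self-organizing maps for time series. In *Proceedings of WSOM 2005*, Paris.

Hammer, B., Micheli, A., Sperduti, A., and Strickert, M. (2004). Recursive self-organizing network models. *Neural Networks*, 17(8–9):1061–1085.

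Hammer, B. and Neubauer, N. (2006). On the capacity of unsupervised recursive neural networks for symbol processing. In A. d'Avila Garcez, P. Hitzler, and G. Tamburrini (eds.), *Workshop Proceedings of NeSy'06*.

Kohonen, T. (1997). *Self-Organizing Maps*. Springer.

Minsky, M.L. (1967). *Computation: Finite and Infinite Machines*. Prentice-Hall.

Strickert, M. and Hammer, B. (2005). Merge SOM for temporal data. *Neurocomputing*, 64:39–71.

Tiňo, P., Farkaš, I., and van Mourik, J. (2006). Dynamics and topographic organization of recursive self-organizing maps. *Neural Computation*, 18(10):2529–2567.

Vančo, P. and Farkaš, I. (2009). Recursive self-organizing networks for processing tree structures: empirical comparison. In *Proceedings of the International Joint Conference on Computational Intelligence*, SciTePress.
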